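# A Short Proof that Hierarchical Attention Propagation Encodes the Ontology

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical Attention Propagation (HAP) embeds the concepts of a medical ontology by running attention up the hierarchy and back down. Zhang, King, Avidan and Chen showed that one final embedding determines the whole ontology when the updates are injective, and that attention updates can be injective. Their proof uses doubly exponential weights, a lemma on powers of two, and the transcendence of $e$. In this paper, we prove both statements without number theory. We regard the unnormalized attention weights as variables. Switching them all off reveals the node being updated, and switching one on tests for a neighbor. Random weights preserve this information. The argument applies to any countable set of real identifiers in any dimension. It also proves the reconstruction claim directly, with no injectivity hypothesis and no re-encoding of intermediate vectors.

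**CCS CONCEPTS:** Computing methodologies → Knowledge representation and reasoning.

**KEYWORDS:** attention mechanism, injectivity, ontology embedding

## 1 INTRODUCTION

Medical coding systems arrange diagnoses and procedures in hierarchies, and predictive models use these hierarchies to share information between related codes. A basic question about such a model is how much of the hierarchy survives in its embeddings. Gram [3] averages over the ancestors of a concept and so forgets their order. HAP [14] adds an ordered, two-round propagation, and its main theoretical result is that nothing need be lost. The result has two parts:

- **Reconstruction** [14, Theorem 2]. If concepts have unique identifiers and the updates are injective, then any final embedding determines the ontology.
- **Injectivity** [14, Theorem 4]. Some scoring function makes the attention update injective on distinct rational vectors.

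The difficulty lies in the second part, because the Softmax denominator changes with the input. The original proof controls it through the arithmetic of specially chosen weights. This has two costs. First, it needs the linear independence of the integer powers of $e$, which is Hermite's transcendence theorem. Second, it takes rational inputs to irrational outputs, so joining the two parts requires an extra network that makes the vectors rational again after every update.

We avoid both costs by leaving the weights unspecified until the last step. An update is then a rational function, and its inputs can be read from its values at zero and at the unit vectors. Theorem 2, Lemma 3 and Theorem 4 below form the complete proof of the result of [14], and the two theorems keep their original numbers. Theorem 5 applies the same idea to a whole ontology and obtains an unconditional statement about unmodified HAP.

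## 2 PRELIMINARIES

### 2.1 Notations

Fix $d\ge1$. Since basic embeddings are unique identifiers, we identify each concept with its basic embedding in $\mathbb R^d$. A *knowledge DAG* $\mathcal G$ is a finite directed acyclic graph of concepts, with a root from which every node is reachable. Edges point from parent to child. We write $\mathrm{Ch}(v)$ and $\mathrm{Pa}(v)$ for the children and parents of $v$, neither including $v$. The layered ontologies of [14] are a special case. As in [14], arithmetic is exact.

### 2.2 HAP for medical ontology embedding

A scoring function $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$ defines the attention update of a vector $x$ by a finite multiset $S$:

$$
\mathcal U_f(x,S)=\frac{e^{f(x,x)}\,x+\sum_{y\in S}e^{f(x,y)}\,y}{e^{f(x,x)}+\sum_{y\in S}e^{f(x,y)}}. \tag{1}
$$

HAP has one scoring function for each round. It computes vectors $h_v$ from the bottom up, and then the final embeddings $g_v$ from the top down:

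$$
h_v=\mathcal U_{f^\uparrow}\big(v,\{h_c\}_{c\in \mathrm{Ch}(v)}\big),\qquad
g_v=\mathcal U_{f^\downarrow}\big(h_v,\{g_p\}_{p\in \mathrm{Pa}(v)}\big). \tag{2}
$$

Since $\mathcal U_f(x,\emptyset)=x$, we have $h_v=v$ at a leaf and $g_v=h_v$ at the root.

Reconstruction takes place within a family of candidate DAGs, which may be arbitrary. A round is *injective* on the family if, among all updates of that round on members of the family, the output determines the input $(x,S)$.

## 3 METHODOLOGY

Let $w=(w_i)_{i\in I}$ be countably many nonnegative variables. By a *formula* we mean an $\mathbb R^d$-valued function $P(w)/Q(w)$, where $P$ is a vector of real polynomials and $Q$ is a real polynomial that is positive for all $w\ge0$. Each polynomial involves only finitely many variables. Two formulas are *distinct* if they differ as functions.

In (1), we give $x$ weight $1$ and replace the other weights by variables, which turns the update into a formula. We then take two steps:

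1. Recover the input from the formula by substituting convenient weights.
2. Choose one positive point $w^*$ at which distinct formulas have distinct values, and use the logarithms of its coordinates as scores.

Softmax never produces a zero weight, but a formula can be evaluated at one. This makes the first step easy. The second step uses only the fact that a nonzero polynomial almost surely does not vanish at a random point.

## 4 THEORETICAL ANALYSIS

We begin with a counterexample. It is not needed for the proofs, but it explains why injectivity must refer to a restricted set of inputs.

**Proposition 1.** *No scoring function makes $\mathcal U_f$ injective on all pairs $(x,S)$ with $S$ a finite nonempty subset of $\mathbb R^d\setminus\{x\}$.*

*Proof.* For $x\ne y$, the point $z=\mathcal U_f(x,\{y\})$ lies strictly between $x$ and $y$. A weighted average is unchanged when we include a further point equal to that average. Hence $\mathcal U_f(x,\{y,z\})=z$ as well. □

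The reconstruction statement needs only one observation about paths.

**Theorem 2.** *If both rounds are injective on a family of knowledge DAGs, then any single final embedding $g_v$ determines its DAG within the family.*

*Proof.* Every update can be undone: $g_u$ yields $h_u$ and the vectors $g_p$ of the parents of $u$, while $h_u$ yields $u$ and the vectors $h_c$ of its children. Start from $g_v$ and keep undoing updates. This reaches $h_u$ for every node $u$, by way of a path from $v$ up to the root and a path from the root down to $u$. Undoing $h_u$, and then each resulting $h_c$, lists $u$ together with its children. □

Our definition of injectivity includes the trivial updates at the root and the leaves, which tell the decoder where to stop. The proof in [14] instead keeps track of levels, and the argument above covers that reading too. Given the number of levels and the level of $v$, the decoder knows the level of every vector it holds and stops by counting. Injectivity is then needed only level by level, for the updates that [14] executes. Some stopping convention is necessary: the DAG $x\to y$ and the one-node DAG $z=\mathcal U_{f^\uparrow}(x,\{y\})$ have the same root embedding.

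We turn to injectivity, for which we use one standard fact.

**Lemma 3.** *For any countable set of formulas, there is a point $w^*$ with positive coordinates at which distinct formulas take distinct values.*

*Proof.* Draw the coordinates independently and uniformly from $(0,1)$. A nonzero polynomial vanishes with probability zero. Indeed, by induction on the number of variables, its leading coefficient in the last variable is almost surely nonzero, and then only finitely many values of that variable are roots. If $P/Q$ and $P'/Q'$ are distinct, some coordinate of $Q'P-QP'$ is a nonzero polynomial, so their values almost surely differ. There are only countably many pairs, so almost every draw works. □

**Theorem 4.** *For every countable $X\subset\mathbb R^d$, there is a scoring function $f$ such that $\mathcal U_f$ is injective on the pairs $(x,S)$ with $x\in X$ and $S$ a finite subset of $X\setminus\{x\}$.*

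*Proof.* Take a variable $w_y$ for each $y\in X$, and consider the countably many formulas

$$
F_{x,S}(w)=\frac{x+\sum_{y\in S}w_y\,y}{1+\sum_{y\in S}w_y}. \tag{3}
$$

Setting all variables to $0$ gives $x$. Setting $w_y=1$ and the others to $0$ gives $(x+y)/2\neq x$ if $y\in S$, and gives $x$ otherwise. Thus distinct pairs $(x,S)$ have distinct formulas, and by Lemma 3 they have distinct values at some positive $w^*$. Put $f(x,y)=\log w^*_y$ for distinct $x,y\in X$, and $f=0$ elsewhere. Then $\mathcal U_f(x,S)=F_{x,S}(w^*)$. □

Theorem 4 of [14] is the case $X\subseteq\mathbb Q^d$ and $S\ne\emptyset$, so both parts of the original result are now proved.

The vectors computed by HAP may leave $X$, which is the reason for the re-encoding network in [14]. We cannot simply close $X$ under the update, since the collision of Proposition 1 would then occur. We can, however, apply the method to the entire computation. The following proof uses neither Theorem 2 nor Theorem 4.

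**Theorem 5.** *For every countable $X\subset\mathbb R^d$, there are scoring functions $f^\uparrow,f^\downarrow$ such that, among all knowledge DAGs $\mathcal G$ with nodes in $X$, any final embedding $g_v$ determines both $\mathcal G$ and $v$.*

*Proof.* Let $w$ consist of two variables $s_{ab},t_{ab}$ for each ordered pair of distinct $a,b\in X$. On each DAG, define formulas by

$$
\hat h_v=\frac{v+\sum_{c\in \mathrm{Ch}(v)}s_{vc}\,\hat h_c}{1+\sum_{c\in \mathrm{Ch}(v)}s_{vc}},\qquad
\hat g_v=\frac{\hat h_v+\sum_{p\in \mathrm{Pa}(v)}t_{vp}\,\hat g_p}{1+\sum_{p\in \mathrm{Pa}(v)}t_{vp}}. \tag{4}
$$

Note that $\hat h_v(0)=\hat g_v(0)=v$.

We claim that **$\hat g_v$ depends on $s_{ab}$ exactly when $a\to b$ is an edge.** If it is not an edge, the variable does not occur in (4). If it is, set to $1$ the $s$-variables along one path from the root down to $a$, and the $t$-variables along one path from $v$ up to the root. Leave $s_{ab}$ free, and set all remaining variables to $0$. By acyclicity, $b$ is not on the first path. Hence $\hat h_b=b$, and $\hat h_a=(a+s_{ab}b)/(1+s_{ab})$ is not constant. Every other update is an average with constant nonnegative coefficients, so $\hat g_v=\lambda\hat h_a+\text{constant}$. The coefficients along the two paths are positive, so $\lambda>0$, which proves the claim. Every node other than $v$ is an endpoint of an edge, so the formula $\hat g_v$ determines $(\mathcal G,v)$.

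Now apply Lemma 3 to the formulas (4) of all the countably many DAGs. These include each constant $v\in X$, through the one-node DAGs. A value $z=F(w^*)$ determines its formula $F$, so it has a well-defined *owner* $o(z)=F(0)\in X$. For values $x,y$ with different owners, put

$$
f^\uparrow(x,y)=\log s^*_{o(x)o(y)},\qquad f^\downarrow(x,y)=\log t^*_{o(x)o(y)},
$$

and let both functions be $0$ elsewhere. Taken in order of execution, the updates (2) are then exactly (4) at $w^*$. Thus $g_v=\hat g_v(w^*)$, and this value determines $\hat g_v$ and hence $(\mathcal G,v)$. □

These scores also satisfy the hypothesis of Theorem 2. The vector $g_v$ determines $(\mathcal G,v)$ and therefore its own inputs. The same holds for $h_v$, because it is the final embedding of the root in the DAG formed by $v$ and its descendants.

For finite $X$, the two-layer tanh network of [14] can realize the required scores exactly, given enough hidden units. Only finitely many pairs of vectors are ever scored, so it suffices to use the following interpolation theorem [7, Theorem 5.1]. For continuous nonpolynomial $\sigma$, arbitrary real values at $k$ distinct points of $\mathbb R^n$ are attained by some function $z\mapsto\sum_{j=1}^k c_j\sigma(a_j\cdot z-\theta_j)$. Like the results of [14], ours concern expressive power and give no guarantee about trained parameters or finite precision.

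## 5 RELATED WORK

Deducing expressive power from injective updates is a standard technique, used by Xu et al. [12] for graphs and in D-VAE [13] and DAGNN [10] for DAGs. Our proof of Theorem 2 condenses the argument of [14], replacing its inductive statements about encoded sub-DAGs with a path through the root. We claim no new idea for that step. Restricting injectivity to inputs that actually occur is called effective injectivity by Kojelis and Lutz [4].

The principle behind Lemma 3 is also well known. Attaching a variable to each edge goes back at least to Tutte [11], and evaluation at a random point underlies polynomial identity testing [9]. Amir et al. [1] and Bravo et al. [2] use generic parameters to make sum-based aggregation injective. Roth and Liebig [8] prove injectivity for almost every choice of unnormalized edge weights, and note that Softmax weights fall outside their result. Zhang and Xie [15] show that attention cannot detect a common scaling of multiplicities, an obstruction that unique identifiers remove.

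The closest arguments for Softmax concern transformers. Madden et al. [5] prove generic injectivity of self-attention using analyticity and the transcendence of $e$. Nikolaou et al. [6] construct a separating parameter setting for each pair of prompts, including settings that concentrate attention on one token. We follow the same broad strategy of separating inputs at special parameters and then passing to generic ones. Those works allow the input embeddings to vary, whereas here the identifiers are prescribed and only the scores are free. Our contribution is the choice of variables in (3) and (4), which reduces separation to direct substitution.

## 6 CONCLUSION

We have given an elementary proof of the reconstruction and injectivity theorems for HAP. Two substitutions and a random choice of weights replace the lemma on powers of two, the transcendence of $e$, and the analysis of normalized irrational coefficients. The same method removes the rationality assumption and the re-encoding network. It also explains why one embedding suffices: the edges of the ontology are exactly the bottom-up weights on which that embedding depends.
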